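\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Asmp}[Theor]{Assumption}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Corol}[Theor]{Corollary}
\theoremstyle{definition}
\newtheorem{Defin}[Theor]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RRR}{\mathscr{R}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\rR}{\mathfrak{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\allowdisplaybreaks

\title{Regularized geometric quantiles on the whole unit ball:\\ sharp uniform limit theorems}
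\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konen and Stupfler proved that an empirical regularized geometric quantile of fixed order and direction is asymptotically normal. We determine when this holds uniformly over all directions and all orders $\alpha<1$. For regularizers with a smooth power tail, and for absolute errors, relative errors and every scale in between, we give necessary and sufficient conditions for a strong law and for a functional central limit theorem on the whole open unit ball. The condition for the latter is an integral test of Chibisov--O'Reilly type, which is replaced by a finite fourth moment in the critical case. The Gaussian limit extends to the closed ball, with explicit boundary values. For classical geometric quantiles, under a mild bound on the density, the relative error obeys the uniform strong law if and only if the second moment is finite, and the uniform central limit theorem if and only if the fourth moment is finite. We also replace the known square-root stability in the regularizer by a linear bound, valid up to the boundary.
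\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $d\ge2$, and let $\B^d$ and $\S^{d-1}$ be the open unit ball and the unit sphere of $\R^d$. The geometric quantiles of a probability measure $P$ \cite{Cha,Kol} are indexed by $v=\alpha u\in\B^d$, where $\alpha\in[0,1)$ is an order and $u\in\S^{d-1}$ a direction. Konen and Stupfler \cite{KS} embed them in a larger family. Let $\RRR$ be the class of non-decreasing $C^1$ maps $\rr:[0,\infty)\to[0,1]$ that are positive on $(0,\infty)$ and tend to $1$ at infinity. An \emph{$\rr$-quantile} of $P$ at $v$ is a minimizer of
\[
x\mapsto\int\big(\rR(x-z)-\rR(z)\big)\,dP(z)-\ps vx,\qquad \rR(x)=\int_0^{|x|}\rr(s)\,ds .
\]
The classical case is $\rr\equiv1$. With $U(x)=x/|x|$, $U(0)=0$ and $Z\sim P$, the \emph{$\rr$-distribution function} is
\[
F(x)=\E[K(x-Z)],\qquad K(x)=\rr(|x|)U(x).
\]
We write $Q(v)$ for the $\rr$-quantile of $P$. We write $F_n$ and $Q_n$ for the corresponding objects attached to the empirical measure $P_n$ of an i.i.d.\ sample $Z_1,\dots,Z_n$.

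The main result of \cite{KS}, Theorem 1.1 there, concerns Lipschitz, strictly increasing regularizers with $\rr(0)=\rr'(0)=0$. Parts (i)--(iv) show that the objective is $C^2$ and strictly convex, and that $Q=F^{-1}$ is a homeomorphism of $\B^d$ onto $\R^d$ which escapes to infinity at the boundary. Part (v) states that $\sqrt n(Q_n(v)-Q(v))$ is asymptotically normal for each fixed $v$. Part (vi) bounds the distance between $\rr$- and $\tilde\rr$-quantiles by a multiple of $(\int|\rr-\tilde\rr|)^{1/2}$, for $v$ in a compact set.

Neither (v) nor (vi) controls the outer quantile contours, and the classical case has a similar gap. The theory of empirical quantile processes in \cite{Kol} is locally uniform in $v$. Extreme population quantiles are studied in \cite{GS,PV,SKV26} and in Section 6 of \cite{KS}. Girard and Stupfler \cite{GS} also prove asymptotic normality for a parametric estimator of extreme quantiles, which is different from $Q_n$. For $Q_n$ itself, the closest work we know is that of Singha, Kratz and Vadlamani \cite{SKV23}. Under a finite second moment, their Theorem 3.4 gives the almost sure first-order size of $Q_n(\alpha_nu)$ when $\alpha_n\to1$ slowly enough that $n(1-\alpha_n)^3\to\infty$.

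\subsection{Contribution of this paper}

We prove limit theorems for $Q_n$ that are uniform on all of $\B^d$, under conditions that are necessary as well as sufficient. The answer depends on how fast $\rr$ approaches $1$.

\begin{Defin}
A regularizer $\rr\in\RRR$ has \emph{index} $b\in(0,2]$ if it is $C^2$ near infinity and $s^{2+b}\rr''(s)\to-b(b+1)\ell$ as $s\to\infty$, where $\ell\in(0,\infty)$ if $b<2$ and $\ell\in[0,\infty)$ if $b=2$.
\end{Defin}

By integration, $s^{1+b}\rr'(s)\to b\ell$ and $s^b(1-\rr(s))\to\ell$. In particular $\rr$ is Lipschitz. The running example of \cite{KS}, $\rr_\beta(s)=1-(1+s)^{-\beta}$, has index $\min(\beta,2)$. The classical choice $\rr\equiv1$ has index $2$, with $\ell=0$.

\begin{Asmp}\label{A}
The regularizer $\rr$ has index $b$, the measure $P$ is not a Dirac mass, and one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $\rr(0)=0$ and $P$ is not supported on a line;
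\item $\rr(0)=0$, $\rr'>0$ on $(0,\infty)$ and $\ell>0$;
\item $P$ has a density bounded by a multiple of $(1+|z|)^{-2}$.
\end{enumerate}
\end{Asmp}

Case (b) puts no further restriction on $P$, and case (c) allows $\rr\equiv1$. Let $w(x)=\max(1,|x|)$, fix $\gamma\in[0,1]$, and set
\[
\Delta_n(v)=\frac{Q_n(v)-Q(v)}{w(Q(v))^\gamma},\qquad p=1+b-\gamma .
\]
So $\gamma=0$ gives the absolute error and $\gamma=1$ the relative error. Let $\bar P(t)=\P(|Z|>t)$, and let $A$ be the Jacobian matrix of $F$, which is invertible by Theorem \ref{Central} below. When they exist, $\mu$ and $\Sigma$ are the mean and the covariance matrix of $P$. For $u\in\S^{d-1}$, put
\[
\Pi_u={\rm I}_d-uu^T,\qquad \tau(u)=\operatorname{Tr}\Sigma-\ps u{\Sigma u},\qquad \lambda(u)=b\ell+\I[b=2]\,\tau(u).
\]

\begin{Theor}\label{Main}
Let Assumption \ref{A} hold and let $\gamma\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
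\item We have $\sup_{v\in\B^d}|\Delta_n(v)|\to0$ almost surely if and only if $p\le2$ and $\E|Z|^p<\infty$.

\item The process $\sqrt n\,\Delta_n$ converges weakly in $\ell^\infty(\B^d;\R^d)$ to a tight limit if and only if either $p=2$ and $\E|Z|^4<\infty$, or $p<2$ and
\begin{equation}\label{test}
\int_1^\infty\exp\Big(-\frac{\ve}{t^{2p}\bar P(t)}\Big)\frac{dt}t<\infty\qquad\text{for all }\ve>0 .
\end{equation}

\item If the condition in (ii) holds then, uniformly in $v\in\B^d$,
\[
\sqrt n\,\Delta_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{Q(v)}(Z_i)+o_{\rm P}(1),\qquad
\psi_x(z)=\frac{A(x)^{-1}\big(F(x)-K(x-z)\big)}{w(x)^\gamma}.
\]
The Gaussian limit extends continuously to the closed ball. At $u\in\S^{d-1}$, the role of $\psi_{Q(v)}$ is taken by
\begin{equation}\label{bdry}
\psi_u^\infty(z)=\I[\gamma=0]\,(z-\mu)+\I[p=2]\,\frac{|\Pi_u(z-\mu)|^2-\tau(u)}{2\lambda(u)}\,u .
\end{equation}

\item Suppose that $p\le2$ and $\bar P(t)=O(t^{-p})$. There are $c,C>0$ with the following property. If $\tilde\rr\in\RRR$ satisfies $\eta:=\sup_s(1+s)^p|\rr(s)-\tilde\rr(s)|\le c$, then for every $v\in\B^d$ and every $\tilde\rr$-quantile $\tilde q$ of $P$ at $v$,
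\[
|\tilde q-Q(v)|\le C\eta\,w(Q(v))^\gamma .
\]
\end{enumerate}
\end{Theor}

Here $\exp(-\ve/0)=0$, and weak convergence includes the requirement that $\Delta_n$ be bounded with probability tending to one.

Condition \eqref{test} follows from $\E|Z|^{2p}<\infty$ and implies $\bar P(t)=o(t^{-2p})$. It lies strictly between the two: if $\bar P(t)\sim t^{-2p}(\log\log t)^{-a}$, it holds exactly when $a>1$. It is an analogue of the Chibisov--O'Reilly test for univariate weighted empirical processes \cite{Chi,OR,CCHM}.

Two special cases show the scope of the theorem. For $\rr_\beta$, the \emph{unweighted} error tends to zero uniformly on $\B^d$, almost surely, if and only if $\beta\le1$ and $\E|Z|^{1+\beta}<\infty$. This happens although $Q$ is unbounded. For classical geometric quantiles under (c), the unweighted error never tends to zero uniformly. Their relative error does so almost surely if and only if $\E|Z|^2<\infty$, and it satisfies the functional central limit theorem if and only if $\E|Z|^4<\infty$.

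Tail conditions are thus unavoidable on the whole ball. On compact subsets, neither they nor an index are needed. This is shown in Section \ref{sec:central}, which also removes the hypothesis $\rr'(0)=0$ of \cite{KS}; that hypothesis excludes every $\rr_\beta$. Section \ref{sec:map} gives an inverse function theorem for $F$ that is valid up to the boundary. Section \ref{sec:emp} gives the matching limit theorems for $F_n$. Section \ref{sec:ext} treats extreme orders and the estimate behind the necessity statements. All proofs are in the appendix.

\section{Central $\rr$-quantiles}\label{sec:central}

We use two facts from \cite{KS} (Theorems 3.2, 3.6, 5.2 and 5.3, and Proposition 3.4). They hold for any $\rr\in\RRR$ and any $P$.
\begin{enumerate}[label=(F\arabic*)]
\item An $\rr$-quantile exists at every $v\in\B^d$, and $y$ is one if and only if $|F(y)-v|\le\rr(0)P[\{y\}]$.
\item If $P$ is not supported on a line or $\rr$ is strictly increasing, then $Q(v)$ is unique and continuous in $v$, and $|F|<1$. If moreover $\rr(0)=0$ or $P$ has no atom, then $Q:\B^d\to\R^d$ is a homeomorphism with inverse $F$.
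\end{enumerate}
Under Assumption \ref{A}, the first hypothesis in (F2) holds for $P_n$ for all large $n$, almost surely. When it fails, $Q_n(v)$ denotes any minimizer.

The next result follows by inverting the empirical process $\sqrt n(F_n-F)$, an approach that goes back to \cite{Kol}.

\begin{Theor}\label{Central}
Let $\rr\in\RRR$ be Lipschitz with $\rr(0)=0$. Assume that $P$ is not supported on a line, or that $P$ is not a Dirac mass and $\rr'>0$ on $(0,\infty)$. Fix $a\in[0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $F:\R^d\to\B^d$ is a $C^1$-diffeomorphism, and $A(x)$ is symmetric and positive definite for all $x$.
\item Uniformly in $|v|\le a$,
\[
\sqrt n\big(Q_n(v)-Q(v)\big)=-A(Q(v))^{-1}\sqrt n\,(F_n-F)(Q(v))+o_{\rm P}(1),
\]
and this process converges weakly to a continuous Gaussian process.
\item Let $\tilde\rr\in\RRR$ and $\eta_0=\sup|\rr-\tilde\rr|$, and let $\tilde q$ be an $\tilde\rr$-quantile of $P$ at $v$, with $|v|\le a$. Then $|\tilde q-Q(v)|\le C(1+|\tilde q|)\eta_0$, where $C=C(\rr,P,a)$. The factor $1+|\tilde q|$ can be dropped if $\eta_0\le(1-a)/2$. Moreover,
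\[
\eta_0^2\le2\operatorname{Lip}(\rr)\int_0^\infty|\rr(s)-\tilde\rr(s)|\,ds .
\]
\end{enumerate}
Parts (i) and (ii) also hold if $\rr$ has an index and $P$ has a locally bounded density.
\end{Theor}

Part (iii) implies the bound in Theorem 1.1(vi) of \cite{KS}, and it remains informative when the integral is infinite. Our hypothesis for measures on a line is also used in the proofs of parts (v) and (vi) there.

\section{Mapping properties up to the boundary}\label{sec:map}

At distance $R$ from the origin, $A$ is typically of order $R^{-1-b}$ in the radial direction and of order $R^{-1}$ in the others. Perturbations of $F$ must therefore be measured with two different weights. For $p\le2$, let $\kappa=\min(1,p-b/2)$. Since $p\ge b$ and $p-b=1-\gamma$,
\begin{equation}\label{kappa}
p/2\le\kappa<p,\qquad p-b\le\kappa\le1 .
\end{equation}
Put $e_x=x/w(x)$ and $\Pi_x={\rm I}_d-e_xe_x^T$. Define linear maps $T_x:\R^d\to\R\times\R^d$ and $L_x:\R\times\R^d\to\R^d$ by
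\begin{align*}
T_xg&=\big(w(x)^p\ps g{e_x},\ w(x)^\kappa g\big),\\
L_x(t,g)&=w(x)^{-\gamma}A(x)^{-1}\big(w(x)^{-p}\,te_x+w(x)^{-\kappa}\,\Pi_xg\big).
\end{align*}
They are continuous in $x$, and $L_xT_x=w(x)^{-\gamma}A(x)^{-1}$. We write $x\to\infty u$ when $|x|\to\infty$ and $e_x\to u$.

\begin{Prop}\label{Linear}
Let Assumption \ref{A} hold, with $p\le2$ and $\bar P(t)=O(t^{-p})$.
\begin{enumerate}[label=(\roman*)]
\item The maps $L_x$ are uniformly bounded, and $\ps g{A(x)^{-1}g}\le Cw(x)^{1-p}|T_xg|^2$ for all $x,g\in\R^d$.
\item If $\kappa=1$ and $\bar P(t)=o(t^{-2p})$, then $\lambda>0$ and, as $x\to\infty u$,
\[
L_x(t,g)\to\frac{t-\I[p=2]\ps{\Pi_u\mu}g}{\lambda(u)}\,u+\I[\gamma=0]\,\Pi_ug .
\]
\end{enumerate}
\end{Prop}

The quadratic bound in (i) makes $T_xg$ nearly constant along the flow $\dot x=A(x)^{-1}g$. This turns the linear estimate into a nonlinear one, with constants that do not depend on the order of the quantile.

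\begin{Theor}\label{Inverse}
Under the assumptions of Proposition \ref{Linear}, there are $\ve_0,C>0$ with the following property. Let $y\in\R^d$, $v\in\B^d$ and $g=v-F(y)$, and suppose that $\ve:=|T_yg|\le\ve_0$. Then $x_t=Q(F(y)+tg)$ satisfies, for all $t\in[0,1]$,
\[
|x_t-y|\le C\ve\,w(y)^\gamma,\qquad\Big|\log\frac{w(x_t)}{w(y)}\Big|\le C\ve,\qquad|T_{x_t}g-T_yg|\le C\ve^2 .
\]
Moreover, $Q(v)-y=\int_0^1w(x_t)^\gamma L_{x_t}T_{x_t}g\,dt$.
\end{Theor}

\section{Empirical $\rr$-distribution functions}\label{sec:emp}

Let $k_x(z)=K(x-z)-K(x)$ and $f_x=T_xk_x$. Then $T_x(F_n(x)-F(x))=(P_n-P)f_x$.

\begin{Theor}\label{Emp}
Let Assumption \ref{A} hold, with $p\le2$.
\begin{enumerate}[label=(\roman*)]
\item If $\E|Z|^p<\infty$, then $\sup_x|(P_n-P)f_x|\to0$ almost surely.
\item Under the condition in Theorem \ref{Main}(ii), the class $\{f_x:x\in\R^d\}$ is $P$-Donsker. The map $x\mapsto f_x$ is continuous into $L^2(P)$, and as $x\to\infty u$ it converges in $L^2(P)$ to
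\begin{equation}\label{finf}
f_u^\infty(z)=-\Big(\tfrac12\I[p=2]\,|\Pi_uz|^2+\I[\gamma=0]\,b\ell\ps zu,\ \ \I[\kappa=1]\,\Pi_uz\Big).
\end{equation}
\end{enumerate}
\end{Theor}

\section{Behaviour of extreme empirical $\rr$-quantiles}\label{sec:ext}

Since the limit in Theorem \ref{Main}(iii) is continuous on the closed ball, it can be evaluated along any convergent sequence of indices.

\begin{Corol}
Let Assumption \ref{A} and the condition in Theorem \ref{Main}(ii) hold. For every sequence $v_n\in\B^d$ with $v_n\to u\in\S^{d-1}$, the vector $\sqrt n\,\Delta_n(v_n)$ converges in distribution to $\mathcal N(0,\operatorname{Cov}\psi_u^\infty(Z))$. In particular, if $\rr\equiv1$ and $\E|Z|^4<\infty$, then
\[
\sqrt n\,\frac{Q_n(v_n)-Q(v_n)}{|Q(v_n)|}\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{\operatorname{Var}(|\Pi_u(Z-\mu)|^2)}{4\tau(u)^2}\,uu^T\Big).
\]
\end{Corol}

There is no restriction on the speed at which $|v_n|\to1$. The variance agrees with the population limit $|Q(\alpha u)|^2(1-\alpha)\to\tau(u)/2$, proved under a finite second moment in Theorem 2.2 of \cite{GS}.

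The decay of the density in Assumption \ref{A}(c) enters the proofs only through \eqref{near} below. That bound is not used for Theorem \ref{Main}(i) when $\gamma=1$, so a locally bounded density is then enough. For $\rr\equiv1$ and $\E|Z|^2<\infty$, it follows that $|Q_n(\alpha_nu)|^2(1-\alpha_n)\to\tau(u)/2$ almost surely for \emph{every} sequence $\alpha_n\to1$. This removes the growth conditions from Theorem 3.4(ii) of \cite{SKV23}.

To prove necessity, we must pass from bounds on $Q_n-Q$ back to bounds on $F_n-F$ without knowing anything about the tail of $P$. The next result provides enough points at which this is possible. Put $\ve_n=\sup_{v\in\B^d}|\Delta_n(v)|$.

\begin{Prop}\label{Points}
Let Assumption \ref{A} hold, with any value of $p$, and suppose that $\ve_n\to0$ in probability. Fix $\delta\in(0,1/10]$. There are $C_\delta,R_1>0$ such that, for all $u\in\S^{d-1}$ and $R\ge R_1$, some non-random point $y$ with $|y-Ru|\le\delta R$ satisfies
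\begin{equation}\label{AF}
|A(y)F(y)|\le C_\delta R^{-1-b}
\end{equation}
and, whenever $\ve_n\le1/20$ and the first hypothesis in (F2) holds for $P_n$,
\begin{equation}\label{FnF}
\big||F_n(y)|^2-|F(y)|^2\big|\le C_\delta\,\ve_nR^{-p}.
\end{equation}
\end{Prop}

We call such a $y$ a \emph{test point} for $(R,u,\delta)$.

\appendix
\section{Proofs}

The positive constants $c,C$ may depend on $d,\rr,P,\gamma$ and may change from line to line. We also use $|\cdot|$ for the operator norm, and we write $|x\wedge y|^2=|x|^2|y|^2-\ps xy^2$. The Jacobian matrix of $K$ at $y\ne0$ is
\begin{equation}\label{H}
H(y)=\frac{\rr(|y|)}{|y|}\,{\rm I}_d-\varphi(|y|)\frac{yy^T}{|y|^2},\qquad\varphi(s)=\frac{\rr(s)}s-\rr'(s).
\end{equation}
Its eigenvalues are $\rr'(|y|)$ along $y$ and $\rr(|y|)/|y|$ on $y^\perp$. If $\rr$ has an index, then $|H(y)|\le C/|y|$, and $s\varphi(s)\to1$ as $s\to\infty$. Finally, let $m_R(z)=\min(|z|/R,1)$ and $\G_n=\sqrt n(P_n-P)$.

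\subsection{Tools from empirical process theory}

Vector-valued classes are treated coordinatewise. The classes over which we take suprema are parametrized in a jointly Borel way by Borel subsets of Euclidean spaces, so the usual measurability requirements are met.

Call a class $\HH$ \emph{tame} if it is uniformly bounded and its covering numbers satisfy $\log N(\ve,\HH,L^2(P'))\le C/\ve$ for all $\ve\in(0,1)$ and all finitely supported probability measures $P'$. We use the following standard facts.

\begin{enumerate}[label=(E\arabic*)]
\item Sums and products of tame classes are tame. Bounded VC-subgraph classes are tame \cite[Theorem 2.6.7]{VW}. A semialgebraic family of functions is VC-subgraph \cite{SY}, and it remains so after composition with a fixed monotone function \cite[Lemma 2.6.18]{VW}. Hence $\{\rr(|x-\cdot|):x\in\R^d\}$ and $\{K(x-\cdot):x\in\R^d\}$ are tame.

\item Let $\HH$ be tame with values in a compact interval, and let $\Theta$ be a uniformly bounded, uniformly Lipschitz family of functions on that interval. Then $\Theta\circ\HH$ is tame, because $\Theta$ has entropy $O(1/\ve)$ in the uniform norm \cite[Theorem 2.7.1]{VW}.

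\item Let $\HH$ be tame, and let $\mathcal V$ be VC-subgraph with envelope $V$. Covering $\HH$ with respect to the measure proportional to $V^i\,dP'$ gives
\[
\log N\big(\ve\|V\|_{L^i(P')},\mathcal V\HH,L^i(P')\big)\le C/\ve,\qquad i=1,2.
\]
So the product class $\mathcal V\HH$ is Glivenko--Cantelli if $PV<\infty$ and Donsker if $PV^2<\infty$. Also $\E\sup_{h\in\HH}|\G_nh|\le C$, with $C$ independent of $n$ and of the sampling law \cite[Theorems 2.4.3, 2.5.2 and 2.14.1]{VW}.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:central}}

\begin{proof}[Proof of Theorem \ref{Central}]
(i) If $\rr(0)=0$ and $\rr$ is Lipschitz, then $H$ is bounded and $H(y)\to\rr'(0){\rm I}_d$ as $y\to0$. Thus $K$ and $F$ are $C^1$, and $A(x)=\E[H(x-Z)]$.

The same conclusion for $F$ holds if $\rr$ has an index and $P$ has a locally bounded density. Indeed, multiply $K(y)$ by $\chi(|y|/\delta)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The resulting $C^1$ approximations of $F$ and their derivatives converge locally uniformly to $F$ and $\E[H(\cdot-Z)]$, because $\int_{|y|\le2\delta}|y|^{-1}dy\to0$ as $\delta\to0$.

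Suppose that $\ps h{A(x)h}=0$ for some $h\ne0$. By \eqref{H}, $P$ is then supported on the line $x+\R h$, and $\rr'(|x-Z|)=0$ almost surely on $\{Z\neq x\}$. The assumptions exclude this. Now apply (F2) and the inverse function theorem.

(ii) The class $\{K(x-\cdot)\}$ is Donsker, and $x\mapsto K(x-\cdot)$ is continuous into $L^2(P)$. By (F1), $y=Q_n(v)$ satisfies
\[
F(y)=v-(F_n-F)(y)+O(1/n)=v+O_{\rm P}(n^{-1/2})
\]
uniformly in $v$. The $O(1/n)$ term vanishes if $\rr(0)=0$. Otherwise we have used that the observations are almost surely distinct. Apply $Q$, whose derivative $A(Q(\cdot))^{-1}$ is uniformly continuous on compact sets. This gives
\[
y-Q(v)=-A(Q(v))^{-1}(F_n-F)(y)+o_{\rm P}(n^{-1/2})
\]
uniformly in $|v|\le a$. Asymptotic equicontinuity lets us replace $y$ by $Q(v)$ on the right.

(iii) We apply (F1) to $\tilde\rr$. Since $\rr(0)P[\{\tilde q\}]=0$, it gives
\begin{equation}\label{pert}
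|v-F(\tilde q)|\le\E\big[\,|\rr-\tilde\rr|(|\tilde q-Z|)\,\big]\le\eta_0 .
\end{equation}
If $\eta_0\le(1-a)/2$, use that $Q$ is Lipschitz on the ball of radius $(1+a)/2$. Otherwise, $|\tilde q-Q(v)|\le(|\tilde q|+C)\,2\eta_0/(1-a)$.

For the last inequality, let $\Lambda=\operatorname{Lip}(\rr)$ and $h=|\rr(s_0)-\tilde\rr(s_0)|$. If $\tilde\rr(s_0)>\rr(s_0)$, the monotonicity of $\tilde\rr$ gives $|\rr-\tilde\rr|(s)\ge h-\Lambda|s-s_0|$ on $[s_0,s_0+h/\Lambda]$. Otherwise the same bound holds on $[s_0-h/\Lambda,s_0]$, which lies in $[0,\infty)$ because $h\le\rr(s_0)\le\Lambda s_0$. Integrating gives $h^2\le2\Lambda\int|\rr-\tilde\rr|$.
\end{proof}

\subsection{Proofs for Section \ref{sec:map}}

\begin{proof}[Proof of Proposition \ref{Linear}]
By continuity it is enough to consider large $R=|x|$. Write $e,\Pi,A$ for $e_x,\Pi_x,A(x)$.

\step{Step 1. A lower bound on $A$.} We show that, for $h=te+k$ with $k\perp e$,
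\begin{equation}\label{lower}
\ps h{Ah}\ge c\big(R^{-1-b}t^2+R^{-1}|k|^2\big).
\end{equation}
Choose $M$ such that $B=\{|z|\le M\}$ has positive mass. If $P$ is not supported on a line, choose it so that the restriction of $P$ to $B$ is not either. For $z\in B$,
\[
|h\wedge(x-z)|\ge\big|(R-\ps ze)k+t\Pi z\big|\ge|Rk+t\Pi z|-M|k| .
\]
By \eqref{H}, it follows that
\begin{equation}\label{lower2}
\ps h{Ah}\ge cR^{-3}\Big(\tfrac12\E\big[|Rk+t\Pi Z|^2\,\I[Z\in B]\big]-M^2|k|^2\Big).
\end{equation}

If $\ell=0$, then $b=2$ and $P$ is not supported on a line. The quadratic form $(k,t)\mapsto\E[|k+t\Pi Z|^2\I[Z\in B]]$ is then positive definite on $e^\perp\times\R$, and uniformly so in $e$ by compactness. Hence \eqref{lower2} gives \eqref{lower}.

If $\ell>0$, all eigenvalues of $H(x-z)$ are at least $cR^{-1-b}$ for $z\in B$, so $\ps h{Ah}\ge cR^{-1-b}|h|^2$. Also, \eqref{lower2} gives $\ps h{Ah}\ge cR^{-1}|k|^2-CR^{-3}t^2$. Since $b\le2$, a suitable convex combination of these two bounds gives \eqref{lower}.

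Inverting \eqref{lower}, we obtain
\begin{equation}\label{energy}
\ps g{A^{-1}g}\le C\big(R^{1+b}\ps ge^2+R|\Pi g|^2\big),\qquad|A^{-1}g|^2\le CR^{1+b}\ps g{A^{-1}g}.
\end{equation}
The first bound is at most $C(R^{1+b-2p}+R^{1-2\kappa})|T_xg|^2$. This is at most $CR^{1-p}|T_xg|^2$, because $p\ge b$ and $2\kappa\ge p$. If $\kappa=p-b/2$, then \eqref{energy} also gives
\[
|L_x(t,g)|^2\le CR^{-2\gamma}R^{1+b}R^{1+b-2p}(t^2+|g|^2)=C(t^2+|g|^2).
\]

\step{Step 2. Boundedness when $\kappa=1$.} Now $p\ge1+b/2>1$, so $\E|Z|<\infty$. Put $a=\ps e{Ae}$ and $\omega=\Pi Ae$, and let $D$ be the restriction of $\Pi A\Pi$ to $e^\perp$. Let $\zeta=D^{-1}\omega$ and
\[
s=a-\ps\omega\zeta=\ps{e-\zeta}{A(e-\zeta)} .
\]
By \eqref{lower}, $|D^{-1}|\le CR$ and $s\ge cR^{-1-b}$. Block inversion gives $A^{-1}g=s^{-1}\ps{e-\zeta}g(e-\zeta)+D^{-1}\Pi g$. Since $p+\gamma=1+b$,
\begin{equation}\label{block}
L_x(t,g)=\frac{t-R^{p-1}\ps\zeta g}{R^{1+b}s}\,(e-\zeta)+R^{-\gamma}(RD)^{-1}\Pi g .
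\end{equation}

The contribution of $\{|Z|>R/2\}$ to $A$ has norm at most
\begin{equation}\label{near}
\nu(x):=\E\big[|H(x-Z)|\,\I[|Z|>R/2]\big]\le C\big(\delta^{-1}\bar P(R/2)+\delta R^{-2}\big),\qquad0<\delta\le1 .
\end{equation}
In cases (a) and (b) this holds because $H$ is bounded. In case (c), use $|H(y)|\le C/|y|$ and split according to whether $|x-Z|>\delta$. The ball $|x-z|\le\delta$ contributes at most $CR^{-2}\delta^{d-1}$.

For $|z|\le R/2$ and $y=x-z$, we have $R/2\le|y|\le3R/2$ and
\begin{equation}\label{entries}
\Pi H(y)e=\varphi(|y|)\frac{\ps ye}{|y|^2}\,\Pi z,\qquad\ps e{H(y)e}=\rr'(|y|)+\varphi(|y|)\frac{|\Pi z|^2}{|y|^2}.
\end{equation}
Taking $\delta=1$ in \eqref{near}, we get $|\omega|\le CR^{-2}\E|Z|+\nu(x)\le CR^{-p}$. So $|\zeta|\le CR^{1-p}$, and \eqref{block} is bounded. This completes the proof of (i).

\step{Step 3. The limit.} Under the hypotheses of (ii), $\E|Z|^2<\infty$. Taking $\delta=\ve R^{1-p}$ in \eqref{near}, with $\ve>0$ arbitrary, shows that $\nu(x)=o(R^{-1-p})$. This is both $o(R^{-2})$ and $o(R^{-1-b})$. Dominated convergence in \eqref{H} and \eqref{entries} now gives, as $x\to\infty u$,
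\[
R\,\Pi A\Pi\to\Pi_u,\qquad R^2\omega\to\Pi_u\mu,\qquad R^{1+b}a\to b\ell+\I[b=2]\,\E|\Pi_uZ|^2 .
\]
Hence $R\zeta\to\Pi_u\mu$ and $R^{1+b}s\to\lambda(u)$. This limit is positive because $s\ge cR^{-1-b}$. Substituting in \eqref{block} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Inverse}]
We may assume that $\ve>0$. The segment from $F(y)$ to $v$ lies in $\B^d$. So $x_t$ is a $C^1$ path from $y$ to $Q(v)$, with
\[
\dot x_t=A(x_t)^{-1}g=w(x_t)^\gamma L_{x_t}T_{x_t}g .
\]
This gives the integral formula. Put $w_t=w(x_t)$ and $N_t=|T_{x_t}g|$. By Proposition \ref{Linear}(i) and $\gamma\le1$, for almost every $t$,
\[
|\dot x_t|\le Cw_t^\gamma N_t,\qquad\Big|\frac d{dt}\log w_t\Big|\le CN_t,\qquad0\le\frac d{dt}\ps g{x_t}\le Cw_t^{1-p}N_t^2 .
\]
Since $T_{x_t}g=(w_t^{p-1}\ps g{x_t},w_t^\kappa g)$, these bounds give $|\frac d{dt}T_{x_t}g|\le C_1N_t^2$ for some constant $C_1$.

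Choose $\ve_0<1/(4C_1)$. If $N\le2\ve$ on $[0,t]$, then $N_t\le\ve+4C_1\ve^2<2\ve$. By continuity, $N\le2\ve$ on all of $[0,1]$. The three estimates follow by integration.
\end{proof}

\subsection{Proofs for Section \ref{sec:emp}}

\begin{Lem}\label{Factor}
Let $\rr$ have index $b$. There are $R_0\ge1$ and tame classes $\{h_{i,x}:|x|\ge R_0\}$, $i=1,2,3$, such that, for $R=|x|\ge R_0$,
\[
k_x=m_Rh_{1,x},\qquad\ps{k_x}{e_x}=m_R^2h_{2,x}+R^{-b}m_Rh_{3,x}.
\]
If $p\le2$, then $f_x(z)\to f_u^\infty(z)$ for every $z$ as $x\to\infty u$.
\end{Lem}

\begin{proof}
With $e=e_x$, write
\[
k_x(z)=\rr(|x-z|)\big(U(x-z)-e\big)+\big(\rr(|x-z|)-\rr(R)\big)e .
\]
We have $|U(x-z)-e|\le2m_R(z)$ and $|\ps{U(x-z)-e}e|\le2m_R(z)^2$. The quotients $(U(x-z)-e)/m_R(z)$ and $\ps{U(x-z)-e}e/m_R(z)^2$, set to $0$ at $z=0$, are bounded and semialgebraic in $(x,z)$. They are therefore tame. This deals with the first term.

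On $\{|z|>R/2\}$ we have $m_R\ge1/2$. There, $\rr(|x-z|)-\rr(R)$ is $m_R^2$ times a member of a tame class. On $\{0<|z|\le R/2\}$, it equals
\[
R^{-b}m_R(z)\,\frac{|x-z|-R}{|z|}\,\theta_R\Big(\frac{|x-z|}R\Big),\qquad\theta_R(t)=R^{1+b}\int_0^1\rr'\big(R+sR(t-1)\big)\,ds .
\]
By the definition of the index, the functions $\theta_R$ with $R\ge R_0$ are uniformly bounded and uniformly Lipschitz on $[1/2,3/2]$. The factorizations now follow from (E1) and (E2).

The pointwise limit follows from
\begin{gather*}
R\big(U(x-z)-e\big)\to-\Pi_uz,\qquad R^2\ps{U(x-z)-e}e\to-\tfrac12|\Pi_uz|^2,\\
R^{1+b}\big(\rr(|x-z|)-\rr(R)\big)\to-b\ell\ps zu .
\end{gather*}
The first two of these elementary expansions also underlie the results of \cite{GS}.
\end{proof}

For $j\ge1$, let $S_j=\{2^{j-1}<|z|\le2^j\}$, $\pi_j=P[S_j]$ and $\sigma_j^2=4^{jp}\pi_j$.

\begin{Lem}\label{Series}
For any $p>0$, condition \eqref{test} is equivalent to
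\begin{equation}\label{series}
\sum_j\exp(-\ve/\sigma_j^2)<\infty\qquad\text{for all }\ve>0 ,
\end{equation}
and it implies $\bar P(t)=o(t^{-2p})$.
\end{Lem}

\begin{proof}
Let $\bar\sigma_j^2=4^{jp}\bar P(2^j)$. Since $\bar P$ is monotone, \eqref{test} is equivalent to \eqref{series} with $\bar\sigma_j$ in place of $\sigma_j$. That condition forces $\bar\sigma_j\to0$, which is the last claim. It also implies \eqref{series}, because $\sigma_j^2\le4^p\bar\sigma_{j-1}^2$.

Conversely, assume \eqref{series}. Then $\sigma_j^2\le M$ for some $M>0$, and
\[
\bar\sigma_j^2=\sum_{i\ge1}4^{-ip}\sigma_{j+i}^2\le C\max_{i\ge1}2^{-ip}\sigma_{j+i}^2 .
\]
Therefore
\[
\sum_je^{-\ve/\bar\sigma_j^2}\le\sum_{i,j}e^{-c\ve2^{ip}/\sigma_{j+i}^2}\le\sum_ie^{-c\ve(2^{ip}-1)/M}\sum_je^{-c\ve/\sigma_j^2}<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Emp}]
\step{Step 1. Envelopes.} The class $\{f_x:|x|\le R_0\}$ is tame. For $R=|x|\ge R_0$, Lemma \ref{Factor} gives
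\[
f_x=\big(\phi_x+R^{p-b}m_Rh_{3,x},\ R^\kappa m_Rh_{1,x}\big),\qquad\phi_x=R^pm_R^2h_{2,x}.
\]
The families $\{am_R^i:a,R>0\}$, $i=1,2$, are semialgebraic. By \eqref{kappa} and $p\le2$,
\begin{equation}\label{env}
R^{p-b}m_R(z)\le R^\kappa m_R(z)\le|z|^\kappa,\qquad R^pm_R(z)^2\le|z|^p .
\end{equation}
So (E3) proves (i), and it proves the Donsker property when $p=2$. If $p<2$ and \eqref{test} holds, then $\E|Z|^{2\kappa}<\infty$ because $\kappa<p$. Only the class $\{\phi_x\}$ then remains to be treated.

\step{Step 2. The class $\{\phi_x\}$ when $p<2$.} Let $\HH$ be the tame class $\{m_\rho^2h_{2,x}:\rho\ge1,\ |x|\ge R_0\}$, and put
\[
Y_{n,j}=2^{jp}\sup_{h\in\HH}|\G_n(h\I_{S_j})| .
\]
On $S_j$ we have
\[
R^pm_R^2=2^{jp}a_{j,R}\,m_{\min(R,2^j)}^2,\qquad a_{j,R}=\min\big\{(2^j/R)^{2-p},(R/2^j)^p\big\}.
\]
Since $0<p<2$, the sums $\sum_ja_{j,R}$ are bounded in $R$. Hence
\begin{equation}\label{tail}
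\sup_x\big|\G_n\big(\phi_x\I[|\cdot|>2^J]\big)\big|\le C\sup_{j>J}Y_{n,j}.
\end{equation}

Suppose that $\pi_j>0$. Let $N_j$ be the number of observations in $S_j$, and let $P^j=P[\,\cdot\mid S_j]$. Then
\[
\sqrt n\,\G_n(h\I_{S_j})=\sum_{i:Z_i\in S_j}\big(h(Z_i)-P^jh\big)+(N_j-n\pi_j)P^jh .
\]
Let $t\ge1$, and condition on the set of indices $i$ with $Z_i\in S_j$. By (E3) and the bounded differences inequality, the supremum over $\HH$ of the absolute value of the sum is at most $C\sqrt{N_jt}$, with probability at least $1-e^{-t}$. By Bernstein's inequality, $|N_j-n\pi_j|\le\sqrt{2n\pi_jt}+t$ with probability at least $1-2e^{-t}$. Thus $Y_{n,j}\le C(\sigma_j\sqrt t+2^{jp}t/\sqrt n)$ with probability at least $1-3e^{-t}$. This last statement is trivial for $t<1$, so
\begin{equation}\label{shell}
\P(Y_{n,j}>\ve)\le3\exp(-c\ve^2/\sigma_j^2)+3\exp(-c\ve\sqrt n\,2^{-jp}).
\end{equation}

Fix $\delta>0$. Since $\bar P(t)=o(t^{-2p})$, with probability tending to one no observation falls in a shell with $2^{jp}>\delta\sqrt n$. On that event these shells satisfy $Y_{n,j}\le C2^{jp}\sqrt n\,\pi_j\le C\sigma_j^2/\delta$, which tends to $0$ uniformly over such $j$. Summing \eqref{shell} over the other shells gives
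\[
\limsup_n\P\Big(\sup_{j>J}Y_{n,j}>\ve\Big)\le3\sum_{j>J}e^{-c\ve^2/\sigma_j^2}+3\sum_{i\ge0}e^{-c\ve2^{ip}/\delta}.
\]
Let $\delta\to0$ and then $J\to\infty$. By Lemma \ref{Series}, the right-hand side tends to $0$.

For each $J$, the class $\{\phi_x\I[|\cdot|\le2^J]\}$ is Donsker by (E3). Together with \eqref{tail}, this shows that $(\G_n\phi_x)_x$ is asymptotically tight. Each $\phi_x$ is bounded, so the finite-dimensional distributions converge. Hence $\{\phi_x\}$ is Donsker.

\step{Step 3. Continuity.} Continuity on $\R^d$ follows from dominated convergence, since $K$ is continuous or $P$ has no atom. At infinity, use the pointwise limit in Lemma \ref{Factor}. The envelopes \eqref{env} are square integrable for every term except possibly $\phi_x$ with $p<2$. That term tends to $0$ pointwise, and also in $L^2(P)$, because
\[
P\phi_x^2\le CR^{2p-4}\int_0^Rt^3\bar P(t)\,dt\to0.\qedhere
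\]
\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}

\begin{proof}[Proof of Proposition \ref{Points}]
Let $Z'$ be an independent copy of $Z$. As in Proposition 3.6 of \cite{SKV26}, we express $|F|^2$ through the pair $(Z,Z')$:
\[
\Phi(x):=1-|F(x)|^2=\E\big[1-\ps{K(x-Z)}{K(x-Z')}\big].
\]

\step{Step 1. We show that $\Phi(x)\le C|x|^{-b}$ for large $|x|$.} Fix one $n$ and one sample for which $\ve_n\le1/2$. For large $|x|$, let $y=Q_n(F(x))$. Then $|y-x|\le|x|/2$. So $y$ is not an observation, and (F1) gives $F_n(y)=F(x)$. Since $P_n$ has bounded support, Lemma \ref{Factor} gives
\[
1-|F(x)|\le1-\ps{F_n(y)}{e_y}=1-\rr(|y|)-P_n\ps{k_y}{e_y}\le C|y|^{-b}\le C|x|^{-b}.
\]
The constant comes from the sample we fixed, but the conclusion concerns $P$ only.

\step{Step 2. A first tail bound.} Choose $M$ with $\P(|Z'|\le M)\ge1/2$. Let $|x|=R>M$ and $|z'|\le M$. Then
\[
1-\ps{K(x-z)}{K(x-z')}\ge\tfrac12|U(x-z)\wedge U(x-z')|^2\ge\frac{|(z-z')\wedge U(x-z')|^2}{2(2R+|z-z'|)^2}.
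\]
Apply this at $x=Ru_1$ and $x=Ru_2$, where $u_1,u_2$ are orthonormal. For large $R$, the vector $U(Ru_i-z')$ is within $1/4$ of $u_i$. One of the two numerators is then at least $|z-z'|^2/5$. Hence
\[
\E\big[m_R(Z-Z')^2\,\I[|Z'|\le M]\big]\le C\big(\Phi(Ru_1)+\Phi(Ru_2)\big)\le CR^{-b}.
\]
Since $m_R(Z)\le m_R(Z-Z')+|Z'|/R$ and $b\le2$, we conclude that
\begin{equation}\label{apriori}
\bar P(R)\le\E[m_R(Z)^2]\le CR^{-b}.
\end{equation}

\step{Step 3. Choice of $y$.} Suppose first that $|z|,|z'|\le R/4$. On the ball $|x-Ru|\le R/2$,
\[
\ps{K(x-z)}{K(x-z')}=\rr(|x-z|)\,\rr(|x-z'|)\Big(1-\tfrac12|U(x-z)-U(x-z')|^2\Big).
\]
The difference $U(x-z)-U(x-z')$ is $O(|z-z'|/R)$, and its derivative in $x$ is $O(|z-z'|/R^2)$. So the gradient in $x$ of the inner product is bounded by $C(R^{-1-b}+R^{-3}|z-z'|^2)$. By \eqref{apriori}, the integral of this bound over such pairs is at most $CR^{-1-b}$.

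For the other pairs we use $|K(x-z)-K(y-z)|\le C|x-y|/|y-z|$. This follows from the bound on $H$ if $|x-y|\le|y-z|/2$, and from $|K|\le1$ otherwise. These pairs contribute at most $C|x-y|J(y)$ to $|\Phi(x)-\Phi(y)|$, where
\[
J(y)=\E\Big[\big(|y-Z|^{-1}+|y-Z'|^{-1}\big)\,\I[\max(|Z|,|Z'|)>R/4]\Big].
\]
Since $d\ge2$, the average of $y\mapsto|y-z|^{-1}$ over a ball of radius $\delta R$ is at most $C/(\delta R)$, for every $z$. By Fubini's theorem and \eqref{apriori}, some $y$ with $|y-Ru|\le\delta R$ has $J(y)\le C_\delta R^{-1-b}$. For this $y$,
\begin{equation}\label{secant}
|\Phi(x)-\Phi(y)|\le C_\delta R^{-1-b}|x-y|\qquad\text{whenever }|x-y|\le R/4 .
\end{equation}
Since $\nabla\Phi=-2AF$, this gives \eqref{AF}.

For \eqref{FnF}, let $v=F_n(y)\in\B^d$ and $x=Q(v)$. By (F1) and (F2), $Q_n(v)=y$, so $|x-y|\le\ve_nw(x)^\gamma$. It follows that $w(x)\le2w(y)\le3R$, and then that $|x-y|\le3\ve_nR^\gamma\le R/4$. Since $F(x)=F_n(y)$, the bound \eqref{secant} gives \eqref{FnF}.
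\end{proof}

\subsection{Proof of Theorem \ref{Main}}

Steps 1 to 3 prove (iii), (iv) and the sufficiency in (i) and (ii). Steps 4 to 8 prove necessity.

\step{Step 1. Sufficiency in (i).} Let $y=Q_n(v)$ and $g=v-F(y)$. By (F1), $v=F_n(y)$ unless $\rr(0)>0$ and $y$ is an observation. In that case $P$ has a density, and $|v-F_n(y)|\le1/n$. So almost surely, for all $v$,
\begin{equation}\label{resid}
\big|T_yg-(P_n-P)f_y\big|\le\frac2n\max_{i\le n}w(Z_i)^p .
\end{equation}
If $\E|Z|^p<\infty$, the right-hand side tends to $0$ almost surely. By Theorem \ref{Emp}(i), so does $\sup_v|T_yg|$. Theorem \ref{Inverse} then gives $\ve_n\to0$ almost surely.

\step{Step 2. Sufficiency in (ii), and (iii).} Now $\bar P(t)=o(t^{-2p})$, so the right-hand side of \eqref{resid} is $o_{\rm P}(n^{-1/2})$. Put $G_n(x)=\G_nf_x$. Equip $\R^d$ with the metric
\[
\varrho(x,x')=\Big|\frac x{1+|x|}-\frac{x'}{1+|x'|}\Big|\le\frac{2|x-x'|}{w(x')} .
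\]
The completion is compact, and it adds one point $\infty u$ for each $u\in\S^{d-1}$. By Theorem \ref{Emp}(ii), $G_n$ is asymptotically uniformly $\varrho$-equicontinuous. It converges weakly to a Gaussian process $G$ that is continuous on the completion.

By \eqref{resid}, $\sup_v|T_yg|=O_{\rm P}(n^{-1/2})$. With probability tending to one, Theorem \ref{Inverse} therefore applies to all $v$ at once. Let $q=Q(v)$. Uniformly in $v$ and $t$, we have $\varrho(x_t,q)=o_{\rm P}(1)$, $w(x_t)/w(q)=1+o_{\rm P}(1)$, and
\[
\sqrt n\,T_{x_t}g=G_n(y)+o_{\rm P}(1)=G_n(q)+o_{\rm P}(1).
\]
Since $L$ is bounded, the integral formula gives
\[
\sqrt n\,\Delta_n(v)=-\int_0^1L_{x_t}G_n(q)\,dt+o_{\rm P}(1).
\]

We may replace $L_{x_t}$ by $L_q$. If $\kappa=1$, this is because $L$ is uniformly $\varrho$-continuous, by Proposition \ref{Linear}(ii). If $\kappa<1$, then $p<2$ and $\gamma>0$, so $f_u^\infty=0$. It follows that, for every $\ve>0$,
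\[
\lim_{M\to\infty}\limsup_n\P\Big(\sup_{|x|>M}|G_n(x)|>\ve\Big)=0 .
\]
It is then enough that $L$ is bounded, and uniformly continuous on compact sets.

We have $-L_x(f_x-Pf_x)=\psi_x$. This proves the expansion in (iii), and the weak convergence of $\sqrt n\,\Delta_n$ to $v\mapsto-L_{Q(v)}G(Q(v))$.

In both cases $L_xG(x)$ extends continuously to the completion. By dominated convergence, $F(x)\to u$ as $x\to\infty u$. Since $|F|<1$ on $\R^d$, compactness gives $Q(v)\to\infty u$ as $v\to u\in\S^{d-1}$. So the limit process extends continuously to the closed ball. If $\kappa<1$, its boundary values vanish, in agreement with \eqref{bdry}. If $\kappa=1$, insert $Pf_u^\infty-f_u^\infty$ in the limit of Proposition \ref{Linear}(ii). Since $\gamma=0$ forces $b\le1$ and $\lambda=b\ell$, the result is \eqref{bdry}.

\step{Step 3. Proof of (iv).} We have $\rr(0)P[\{\tilde q\}]=0$, so \eqref{pert} applies. Splitting according to whether $|Z|\le|\tilde q|/2$, we get
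\[
|v-F(\tilde q)|\le\eta\,\E\big[(1+|\tilde q-Z|)^{-p}\big]\le C\eta\,w(\tilde q)^{-p}.
\]
Thus $|T_{\tilde q}(v-F(\tilde q))|\le C\eta$. Apply Theorem \ref{Inverse} with $y=\tilde q$.

\step{Step 4. Test points.} From now on, assume the convergence in (i) or in (ii), with any value of $p$. Then Proposition \ref{Points} applies. Let $u_1,\dots,u_I$ be a $1/10$-net of $\S^{d-1}$, and put
\[
S_{j,i}=\{z\in S_j:|U(z)-u_i|\le1/10\}.
\]
For large $j$, let $y_{j,i}$ be a test point for $(2^{j-2},u_i,1/10)$.

Let $y=y_{j,i}$ and $z\in S_{j,i}$. Then $|U(z)-e_y|\le3/10$ and $|z|\ge1.8|y|$, so $\ps{K(y-z)}{e_y}\le0$. Consequently,
\begin{equation}\label{cap}
\ps V{V-K(y-z)}\ge\tfrac12\qquad\text{whenever }|V-e_y|\le1/10 .
\end{equation}
Choose $j_0$ such that $|F(y)-e_y|\le1/20$ at all these test points with $j\ge j_0$.

\step{Step 5. Almost sure convergence implies $\E|Z|^p<\infty$.} By (E1) and (E3), $F_n\to F$ uniformly, almost surely. Let $n$ be large, and suppose that $Z_n\in S_{j,i}$ with $j\ge j_0$. Put $y=y_{j,i}$ and $V=F_{n-1}(y)$. Then $F_n(y)=V-(V-K(y-Z_n))/n$, and \eqref{cap} gives
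\[
|F_{n-1}(y)|^2-|F_n(y)|^2\ge\frac1n-\frac4{n^2}.
\]
By \eqref{FnF}, the left-hand side is at most $C(\ve_{n-1}+\ve_n)2^{-jp}$. Hence $|Z_n|^p\le2^{jp}\le Cn(\ve_{n-1}+\ve_n)$. It follows that $|Z_n|^p/n\to0$ almost surely. The second Borel--Cantelli lemma gives $\E|Z|^p<\infty$.

\step{Step 6. Weak convergence implies \eqref{test}.} Let $W$ be an isonormal Gaussian process on $L^2(P)$. By Theorem \ref{Central}(ii), the tight limit of $\sqrt n\,\Delta_n$ has the finite-dimensional distributions of $v\mapsto W\psi_{Q(v)}$.

For $j\ge j_0$, choose $i$ with $P[S_{j,i}]\ge\pi_j/I$. With $y=y_{j,i}$, set
\[
\chi_j=2^{jp}\ps{F(y)}{F(y)-K(y-\cdot)}=\ps{2^{jp}w(y)^\gamma A(y)F(y)}{\psi_y}.
\]
By \eqref{AF}, the vectors $2^{jp}w(y)^\gamma A(y)F(y)$ are bounded in $j$. So $(W\chi_j)_j$ is distributed as the image of the limit under a bounded linear map, and is a tight Gaussian element of $\ell^\infty$.

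By \cite[Example 1.5.10]{VW}, the set $\{\chi_j\}$ is then totally bounded in $L^2(P)$, and $W$ is almost surely uniformly continuous on it. The supremum of a bounded Gaussian sequence is integrable. Hence, for each $\ve>0$, there are functions $\chi_j'$, taken from a finite subset of $L^2(P)$, such that
\begin{equation}\label{net}
\E\sup_j|W(\chi_j-\chi_j')|\le\ve .
\end{equation}

We now extract the diagonal, using the classical device of random signs. Let $\zeta_j\in L^2(P)$ for $j_0\le j\le J$. Let $s_j$ be independent symmetric signs, independent of $W$. Let $\varsigma$ equal $s_j$ on each of the corresponding shells $S_j$, and $1$ elsewhere. Given the signs, $\zeta\mapsto W(\varsigma\zeta)$ is isonormal. Moreover, $W(\zeta_j\I_{S_j})$ is the average of $s_jW(\varsigma\zeta_j)$ over the signs. Jensen's inequality gives
\[
\E\max_j|W(\zeta_j\I_{S_j})|\le\E\max_j|W\zeta_j| .
\]
Apply this to $\zeta_j=\chi_j-\chi_j'$ and let $J\to\infty$. For a fixed $\chi\in L^2(P)$, we have $W(\chi\I_{S_j})\to0$ almost surely, since the variances are summable. Thus \eqref{net} gives $\E\limsup_j|W(\chi_j\I_{S_j})|\le\ve$.

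As $\ve$ is arbitrary, the independent centred Gaussian variables $W(\chi_j\I_{S_j})$ tend to $0$ almost surely. By \eqref{cap}, their variances are at least $\sigma_j^2/(4I)$. A standard normal variable $N$ satisfies $\P(|N|>t)\ge ce^{-t^2}$. The second Borel--Cantelli lemma therefore gives \eqref{series}, and Lemma \ref{Series} gives \eqref{test}.

\step{Step 7. Weak convergence with $p=2$ implies $\E|Z|^4<\infty$.} Here $b=1+\gamma\ge1$, and $\E|Z|^2<\infty$ by Step 6. Lemma \ref{Factor} gives, for large $|y|$,
\[
|k_y(z)|\le\frac{C|z|}{|y|},\qquad|F(y)-e_y|\le\frac C{|y|},\qquad|P\ps{k_y}{e_y}|\le\frac C{|y|^2}.
\]
The Gaussian limit is bounded, so the functions $\psi_x$ are bounded in $L^2(P)$. By \eqref{AF}, the functions $|y|^2\ps{F(y)}{k_y-Pk_y}$ are then bounded in $L^2(P)$ over all test points $y$ with $\delta=1/10$. By the last display, the same is true of $|y|^2\ps{k_y}{e_y}$.

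Let $y\to\infty u$ along test points. By Lemma \ref{Factor} and Fatou's lemma, the first component of \eqref{finf} belongs to $L^2(P)$. Hence $\E|\Pi_uZ|^4<\infty$. Such limit directions $u$ exist within $1/5$ of any given unit vector, so two of them are not parallel. This gives $\E|Z|^4<\infty$.

\step{Step 8. The case $p>2$ is impossible.} Suppose that $p>2$. Then $\gamma'=b-1$ lies in $(\gamma,1]$. The convergence for $\gamma$ implies the same convergence for $\gamma'$, whose exponent is $2$. So $\E|Z|^2<\infty$, by Step 5 or Step 7.

With $R=|x|$, we have
\[
|F(x)|^2-\rr(R)^2=2\rr(R)\,P\ps{k_x}{e_x}+|Pk_x|^2 .
\]
Apply Lemma \ref{Factor} with $\gamma'>0$. By dominated convergence,
\[
R^2\big(\rr(R)^2-|F(x)|^2\big)\to\E|\Pi_uZ|^2-|\Pi_u\mu|^2=\tau(u)\qquad\text{as }x\to\infty u .
\]
For a fixed sample, the same holds for $F_n$. The limit is then $\tau_n(u)=\operatorname{Tr}\Sigma_n-\ps u{\Sigma_nu}$, where $\Sigma_n$ is the covariance matrix of $P_n$.

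With probability tending to one, \eqref{FnF} holds at all test points, for every $\delta$. Since $p>2$, it forces $\tau_n=\tau$ on a dense subset of $\S^{d-1}$, and hence everywhere. Summing over an orthonormal basis gives $(d-1)\operatorname{Tr}\Sigma_n=(d-1)\operatorname{Tr}\Sigma$, and so $\Sigma_n=\Sigma$.

Thus $\Sigma_n=\Sigma_{n+1}=\Sigma$ with probability tending to one. With $\bar Z_n$ the sample mean,
\[
(n+1)\Sigma_{n+1}=n\Sigma_n+\frac n{n+1}(Z_{n+1}-\bar Z_n)(Z_{n+1}-\bar Z_n)^T .
\]
Letting $n\to\infty$, we find that $(Z-\mu)(Z-\mu)^T=\Sigma$ almost surely. Since $P$ is not a Dirac mass, it is uniform on two points $\mu\pm a$ with $a\ne0$. But then $\Sigma_n=\Sigma-(\bar Z_n-\mu)(\bar Z_n-\mu)^T$, which differs from $\Sigma$ for every odd $n$. This contradiction shows that $p\le2$.

Together with Steps 5 to 7, this proves necessity in (i) and (ii). \qed

\end{document}
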